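# Learning a Perceptron with Few Bits per Weight: Mask Traversal Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron in $d$ dimensions can be learned to constant error from $O(d)$ examples, and the answer fits in $O(d)$ bits. The standard online rules nevertheless keep about $\log d$ bits per weight. Kinzel and Urbanczik conjectured in 1998 that no online rule can work with fewer than order $\sqrt d$ levels per weight. We determine the trade-off between memory and examples up to constant factors. For noiseless halfspaces with Gaussian inputs and any memory budget of $S\ge C_0d\log(1/\epsilon)$ bits, the one-pass sample complexity at error $\epsilon$ is
$$\Theta\Big(\frac d\epsilon\max\Big\{1,\frac{d\log d}{S}\Big\}\Big).$$
The upper bound traverses a partition of the coordinates into masks. The lower bound holds for every learner, although noiseless labels have infinite Fisher information. Mask traversal also refutes the conjecture in its original binary model: $d^\delta$ levels suffice with $O(d/\delta)$ examples, and two levels suffice with $O(d\log d)$ examples.

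## 1 Introduction

Training usually needs more numerical precision than the trained model does. The perceptron shows why. One example moves each weight by a signal about $\sqrt d$ times smaller than the accompanying noise, so an accumulator must resolve many levels before the sign of a weight becomes clear.

Kinzel and Urbanczik (1998) asked how many levels $L$ per weight an online learner needs. For a binary teacher, they showed that a truncated Hebb rule learns from $O(d)$ examples when $L$ is of order $\sqrt d$. They conjectured that no other algorithm improves this scaling.

Existing lower bounds do not decide the question. (i) The argument of Kinzel and Urbanczik for $L=2$ covers rules that must improve the overlap with the teacher at each step. (ii) Communication bounds for estimation become trivial once $d$ bits can be sent per example. (iii) Logarithmic memory bounds for counting and mean estimation do not apply, because a learner need not compute any particular sum. Noiseless examples near the decision boundary are also far more informative than typical ones.

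This leaves two questions. Can a learner use both $O(d)$ bits and $O(d)$ examples? If not, what does each bit of precision buy?

Our starting point is the mask traversal of Yang et al. (2026). They save optimizer memory by cycling through coordinate masks that together cover every coordinate equally. We apply this principle to *precision*. Only the active mask receives accurate counters, and its coordinates are rounded and frozen when its turn ends. We then prove that no other use of the memory is better by more than a constant factor.

Our contributions are as follows.

- We give a learner that reaches error $\epsilon$ with $S$ bits and $O(\frac d\epsilon\max\{1,\frac{d\log d}S\})$ examples (Theorem 4.2).
- We prove a matching lower bound for all one-pass learners, including randomized and improper ones (Theorem 4.8). This is the main technical result. To our knowledge, no bound above $\Omega(d/\epsilon)$ was known for this problem in this memory range.
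- We refute the $\sqrt d$ conjecture in its original model, using a deterministic, time-invariant rule (Theorem 5.1).

**Table 1.** Sample complexity at a small constant error.

| Result | Inputs | Levels per weight | Examples |
|---|---|---|---|
| Kinzel and Urbanczik (1998) | binary | $\Theta(\sqrt d)$ | $O(d)$ |
| **Theorem 5.1** | binary | any $L\ge2$ | $O(d\max\{1,\log_L d\})$ |
| Long (1995) | spherically symmetric | unlimited | $\Omega(d)$ |
| **Theorems 4.2 and 4.8** | Gaussian | any $L$ above a constant | $\Theta(d\max\{1,\log_L d\})$ |

## 2 Related Work

**Learning with Limited Precision.** Baldassi et al. (2007) train binary synapses with the help of hidden states. Li et al. (2017) compare stochastic rounding with training that keeps full-precision weights. These works study particular algorithms. Yang et al. (2026) analyze the optimization rate of mask traversal and do not consider bit or sample complexity. To reach small error we use margin-based localization (Balcan et al., 2007), in the Gaussian reweighting form of Diakonikolas et al. (2018).

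**Memory Lower Bounds.** Braverman et al. (2020, 2024) prove logarithmic memory bounds and direct sums for the coin problem. Our Lemma 4.4 is in the spirit of their accounting of information across time scales. The closest statistical result is by Wu et al. (2026). They show that mean estimation at the optimal sample size and a fixed small risk needs order $d\log d$ working bits, and their constructions also reuse a workspace across coordinate groups. Barnes et al. (2020) bound Fisher information under communication constraints in regular models. For noiseless Gaussian regression, Sharan et al. (2019) and OpenAI (2026) prove memory-dependent bounds, which are linear in $d$ at constant accuracy.

Our proof uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Lemma 4.5 is related to the smoothing phenomena of Klartag and Regev (2011) and Rao and Yehudayoff (2018).

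## 3 Methodology

### 3.1 Problem Formulation

An unknown unit vector $\theta\in\mathbb R^d$ labels independent inputs $x_t\sim\mathcal N(0,I_d)$ by $y_t=\operatorname{sign}\langle\theta,x_t\rangle$. An *$S$-bit learner* has at most $2^S$ states and updates
$$W_t=\Psi_t(W_{t-1},x_t,y_t),\qquad t=1,\dots,T.$$
It outputs a classifier $h_{W_T}$, which need not be a halfspace. The measurable maps $\Psi_t$, the initial state and the classifiers may all depend on a free random seed. A learner with $L$ levels per weight has $S=d\log L$.

The error of $h$ is $\operatorname{err}(h,\theta)=\Pr_x[h(x)\ne\operatorname{sign}\langle\theta,x\rangle]$. A learner *reaches error $\epsilon$* if, for every $\theta$, its output has error at most $\epsilon$ with probability at least $2/3$.

Throughout, $\log$ is binary, information is measured in nats, $|\cdot|$ is the Euclidean norm, and $\lesssim$ hides an absolute constant.

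### 3.2 Masked Hebbian Learning

Partition $[d]$ into masks $D_1,\dots,D_M$ of size at most $\lceil d/M\rceil$, so that $\sum_j\mathbf 1_{D_j}=\mathbf 1_d$. Algorithm 1 estimates the mean of a statistic $g(x,y)\in\mathbb R^d$ in one cycle through the masks. Taking $g\propto yx$ gives a masked Hebb rule.

> **Algorithm 1: One cycle of masked Hebbian learning**
>
> **Input:** statistic $g$, masks $D_1,\dots,D_M$, batch size $n$.
>
> For $j=1,\dots,M$:
> 1. Set $N_i=0$ for $i\in D_j$.
> 2. For each of the next $n$ examples and each $i\in D_j$, round $g_i(x,y)$ to an adjacent integer without bias. Add it to $N_i$ modulo $4n+1$.
> 3. Read $N_i$ as an integer in $[-2n,2n]$. Store as $\hat g_i$ the multiple of $1/(100\sqrt d)$ nearest to $N_i/n$, and release the counters.
>
> **Output:** $\hat g$. The stored multiples are written in unary. The algorithm aborts if they exceed $103d$ bits.

## 4 Theoretical Results

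All proofs are in Appendix A. We begin with the accuracy of one cycle.

**Lemma 4.1.** *Suppose that $|\mathbb Eg|\le1$ and $\mathbb E|g|^2\le V$, where $V\ge d$. Algorithm 1 reads $Mn$ examples, stores at most $103d+\lceil d/M\rceil\lceil\log(4n+1)\rceil$ bits, and returns $\hat g$ with $|\hat g-\mathbb Eg|\le1/100$ with probability $1-O(V/n)$.*

Repeated cycles with narrowing windows around the current boundary give the upper bound.

**Theorem 4.2 (Upper bound).** *There is an absolute constant $C_0\ge1$ such that, for $0<\epsilon<1/2$ and $S\ge C_0d\log(1/\epsilon)$, some $S$-bit learner reaches error $\epsilon$ with*
$$T\lesssim\frac d\epsilon\max\Big\{1,\frac{d\log d}S\Big\}.$$

For the lower bound, it is convenient to work in dimension $d+1$, with inputs $\xi=(x_0,x)$. The teacher is proportional to $(1,\sigma\vartheta)$, where $\vartheta\sim\gamma:=\mathcal N(0,I_d/d)$. The label is the sign of
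$$u=x_0/\sigma+\langle\vartheta,x\rangle .$$
To permit differentiation, we soften the labels by an amount that will be statistically negligible.

**Assumption 4.3.** The learner is deterministic, $d$ exceeds an absolute constant, and
$$d\le S\le\frac{d\log d}{400},\qquad T\le d^{1.05},\qquad d^{-0.01}\le\sigma\le d^{0.01}.$$
Labels satisfy $\Pr[y\mid\xi,\vartheta]=\ell(yu)$, where $\ell$ is the distribution function of a smooth even density supported on $[-d^{-3},d^{-3}]$.

Extend the learner to all $t\in\mathbb Z$ by idle steps, which leave the state unchanged. Let $Z_{(a,b]}$ denote the examples read during $(a,b]$. The first lemma finds a block length at which the learner retains little about a block once it has read the next one.

**Lemma 4.4 (Time scale).** *Let $I_t(\tau)=I(W_t;Z_{(t-2\tau,t-\tau]}\mid W_{t-2\tau},\vartheta)$. Under Assumption 4.3, there are an integer $\tau\in[d^{0.1},d^{0.2}]$ and a residue class $\mathcal T$ modulo $\tau$ such that*
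$$\sum_{t\in\mathcal T}I_t(\tau)\lesssim\frac{(T+d^{0.2})S}{\tau\log d}.$$

The derivative of the likelihood is concentrated at $u\approx0$. We replace it by a much wider window. Put $w=d^{-0.01}$ and $p=500$. Let $s_0$ be supported on $[1,p+1)$ and constant on each interval $[j,j+1)$, with
$$\int s_0=1,\qquad\int u^ls_0(u)\,du=0\quad(1\le l<p).$$
This linear system is solvable, because a polynomial of degree below $p$ with zero integral on $p$ disjoint intervals vanishes. Define
$$s(u)=s_0(u/w)/w,\qquad\zeta_t=s(y_tu_t)\,y_tx_t .$$
Then $s$ takes at most $p+1$ values, $\|s\|_\infty\lesssim d^{0.01}$, and $\ell=1$ on the support of $s$.

**Lemma 4.5 (Widening the boundary).** *Let $K_t(m'\mid m,\vartheta)$ be the transition probabilities of the learner, and set*
$$\Delta_t(m'\mid m,\vartheta)=\nabla_\vartheta K_t(m'\mid m,\vartheta)-\mathbb E\big[\zeta_t\mathbf 1\{\Psi_t(m,\xi_t,y_t)=m'\}\mid\vartheta\big].$$
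*Under Assumption 4.3, $\mathbb E\sum_{m'}|\Delta_t(m'\mid W_{t-1},\vartheta)|\lesssim1/d$ for every $t$.*

The weights $s(y_tu_t)$ are still polynomially large. The next lemma shows that a learner cannot exploit this while it is uncertain about the teacher. Fix $r=1/100$. Call a probability measure *spread* if every open ball of radius $r/2$ has mass at most $e^{-d/2}$.

**Lemma 4.6 (One block).** *Let $d,\sigma,\ell$ be as in Assumption 4.3, let $\tau\in[d^{0.1},d^{0.2}]$, and draw $\vartheta$ from any spread measure. Let $W'$ be a finite-valued function of $Z_{(0,2\tau]}$, and let $c$ be any bit generated from $\vartheta$ and these examples. Then*
$$\mathbb E\Big|\mathbb E\Big[\sum_{t=1}^\tau\zeta_t\,\Big|\,\vartheta,W',c\Big]\Big|^2\lesssim\sigma\tau\big(I(W';Z_{(0,\tau]}\mid\vartheta)+d^{0.97}\big).$$

Together, the three lemmas show that the final state cannot locate the teacher.

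**Proposition 4.7.** *Under Assumption 4.3, let $f_m\ge0$ be 1-Lipschitz functions with $\int f_m\,d\gamma\le d^{-1/2}$. For every $\beta\in(0,1]$,*
$$\Pr[f_{W_T}(\vartheta)\ge\beta]\lesssim\frac1\beta\left(\sqrt{\frac{\sigma TS}{d^2\log d}}+d^{-0.05}\right).$$

**Theorem 4.8 (Lower bound).** *For every $\epsilon_0\in(0,1/2)$ there are $c_0,d_0>0$ with the following property. If $d\ge d_0$, $0<\epsilon\le\epsilon_0$ and $S\ge d\log(1/\epsilon)$, then every $S$-bit learner that reaches error $\epsilon$ from noiseless examples satisfies*
$$T\ge c_0\,\frac d\epsilon\max\Big\{1,\frac{d\log d}S\Big\}.$$

**Remark 4.9.** For small $\epsilon$, a volume argument shows that $\Omega(d\log(1/\epsilon))$ bits are needed just to name the output. The two theorems therefore cover all feasible budgets, apart from a constant-factor range at the bottom.

**Remark 4.10.** At fixed error, $\Theta(d)$ bits require $\Omega(d\log d)$ examples. With $\alpha d$ examples, for a large constant $\alpha$, the least number of levels per weight is $d^{\Theta(1/\alpha)}$. Polynomially many levels are thus necessary, but the exponent can be arbitrarily small.

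## 5 Illustrative Example

We now return to the model of Kinzel and Urbanczik. The teacher is $\theta\in\{\pm1\}^d$ with $d$ odd, and inputs are uniform on $\{\pm1\}^d$. The entire state is $W\in\{1,\dots,L\}^d$. It represents the student $\hat\theta$ with $\hat\theta_i=1$ if $W_i>L/2$ and $\hat\theta_i=-1$ otherwise.

**Theorem 5.1.** *For every $\eta\in(0,1)$, all sufficiently large odd $d$ and every $L\ge2$, there are an initial state and a deterministic, time-invariant update rule with the following property. For every teacher, $\mathbb E\langle\hat\theta,\theta\rangle/d\ge1-\eta$ at all times after $O_\eta(d\max\{1,\log_Ld\})$ examples.*

Taking $L=d^\delta$ with $\delta<1/2$ refutes the conjectured scaling. Even $L=2$ permits learning. The earlier argument for $L=2$ averages over all teachers having a given overlap with the student. Our rule escapes it because the state records which coordinates have already been learned.

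**Insight behind the logarithm.** A running sum gains a constant amount of entropy whenever the observation window doubles. Accumulating evidence over polynomially many steps therefore occupies memory at order $\log d$ different time scales. A learner with $S$ bits can sustain only about $S/\log d$ such sums, and mask traversal keeps that many active at all times.

## 6 Conclusion

We determined the one-pass sample complexity of noiseless Gaussian halfspaces as a function of memory, up to constant factors, and showed that mask traversal attains it. The same schedule refutes the $\sqrt d$ conjecture for discrete perceptrons. Our lower bound uses Gaussian inputs and a continuous family of teachers, so a matching lower bound for the binary model of Section 5 remains open. The constants and the threshold $d_0$ are large and have not been optimized.

## Impact Statement

This work is theoretical and concerns the memory needed for learning. We foresee no direct societal harm.

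## A Theoretical Details

### A.1 Proof of Lemma 4.1

Let $\bar N\in\mathbb Z^d$ collect the sums without modular reduction. Each coordinate is served exactly once, and rounding adds variance at most $1/4$ per term. Hence
$$\mathbb E|\bar N/n-\mathbb Eg|^2\le(V+d/4)/n .$$
By Markov's inequality, $|\bar N/n-\mathbb Eg|\le1/200$ with probability $1-O(V/n)$.

On this event $|\bar N_i|\le2n$, so every residue is read correctly. The final rounding adds error at most $1/200$. The stored integer vector has Euclidean norm at most $101\sqrt d$, and hence $\ell_1$ norm at most $101d$. With signs and delimiters, it fits in $103d$ bits. ∎

### A.2 Proof of Theorem 4.2

Let $J=\lceil\log(1/\epsilon)\rceil$ and $\rho_j=2^{-j}$. Fix a net of the sphere with angular mesh $\rho_J/8$. Its points can be indexed with $O(d\log(1/\epsilon))$ bits. We run stages $j=0,\dots,J$, maintaining after stage $j$ a net point within angle $\rho_j/4$ of $\theta$.

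In stage $j$, write $\rho=\rho_j$ and let $v$ be the current point, which is arbitrary if $j=0$. Set $\Sigma=I-(1-\rho^2)vv^\top$. Let $\lambda(x)\le1/\rho$ be the density of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,I)$. Run Algorithm 1 with
$$g=\sqrt{\pi/2}\;y\,\lambda(x)\Sigma^{-1/2}x,\qquad n_j=\big\lceil C(d/\rho_j)2^{(J-j)/2}\big\rceil .$$
A change of variables gives
$$\mathbb Eg=\tilde\theta:=\Sigma^{1/2}\theta/|\Sigma^{1/2}\theta|,\qquad\mathbb E|g|^2\le\pi d/(2\rho).$$
By Lemma 4.1, for large $C$, all stages return $|\hat g-\tilde\theta|\le0.01$ with probability at least $2/3$. Assume this event.

In stage $0$ we have $\tilde\theta=\theta$, and rounding the direction of $\hat g$ to the net gives the invariant.

For $j\ge1$, write $\theta\propto v+z$ with $z\perp v$. The invariant gives $|z|\le\rho$. Since $\tilde\theta\propto\rho v+z$, we have
$$z=\rho\,\tilde\theta_\perp/\langle\tilde\theta,v\rangle,\qquad\langle\tilde\theta,v\rangle\ge1/\sqrt2 .$$
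Therefore $\hat z=\rho\,\hat g_\perp/\langle\hat g,v\rangle$ satisfies $|\hat z-z|\le0.03\rho$. Rounding the direction of $v+\hat z$ to the net leaves an angle of at most $0.03\rho+\rho/8\le\rho/4$. The error of a halfspace is its angle to $\theta$ divided by $\pi$, so the final error is at most $\epsilon$.

For large $C_0$, the net point and $\hat g$ fit in $S/2$ bits. Each counter uses $O(\log(d/\epsilon))$ bits, so the other half of the memory permits
$$M\lesssim\max\{1,d\log(d/\epsilon)/S\}\lesssim\max\{1,d\log d/S\}.$$
Finally, $T=M\sum_jn_j\lesssim Md/\epsilon$. ∎

### A.3 Proof of Lemma 4.4

Given $\vartheta$, the states form a Markov chain. Moreover, $W_{t-\tau}$ is determined by $W_{t-2\tau}$ and the intervening examples. Thus
$$I_t(\tau)=H(W_t\mid W_{t-2\tau},\vartheta)-H(W_t\mid W_{t-\tau},\vartheta).$$
For fixed $t$, the sum over the powers of two in $[d^{0.1},d^{0.2}]$ telescopes to at most $S$. All these terms vanish unless $1\le t\le T+2d^{0.2}$. Averaging over the $\Omega(\log d)$ powers of two, and then over the $\tau$ residue classes, proves the claim. ∎

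### A.4 Proof of Lemma 4.5

Put $\psi=\ell'-s$ and $\mathcal R_{m,m',y}=\{\xi:\Psi_t(m,\xi,y)=m'\}$. Since $s\ell=s$,
$$\Delta_t(m'\mid m,\vartheta)=\sum_{y=\pm1}y\,\mathbb E_\xi\big[\mathbf 1_{\mathcal R_{m,m',y}}\,x\,\psi(yu)\big].$$
The moment conditions on $s_0$ imply
$$|\hat\psi(\omega)|\lesssim d^{-3}|\omega|+(w|\omega|)^p.\tag{1}$$
Fix $y$ and a coordinate $i$. Define
$$G_{m,m'}(\omega,\vartheta)=\mathbb E_\xi[\mathbf 1_{\mathcal R_{m,m',y}}x_ie^{\mathrm i\omega u}],\qquad\lambda_{m,m'}=\mathbb E_\xi[\mathbf 1_{\mathcal R_{m,m',y}}|x_i|].$$
Then $|G_{m,m'}|\le\lambda_{m,m'}$ and $\sum_{m'}\lambda_{m,m'}\le1$.

**Step 1: One cell.** For fixed $\omega\ne0$, integrating out $x_0$ gives $G_{m,m'}(\omega,\vartheta)=\hat h(\omega\vartheta)$. Here $\hat h(z)=\int h(x)e^{\mathrm i\langle z,x\rangle}dx$, and
$$\|h\|_1\le\lambda_{m,m'},\qquad\|h\|_\infty\le(2\pi)^{-d/2}.$$
The sharp Hausdorff–Young inequality (Beckner, 1975) states that, for $q\ge2$ and $q'=q/(q-1)$,
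$$\int|\hat h|^q\le(2\pi)^d\big((q')^{q-1}/q\big)^{d/2}\|h\|_{q'}^q .$$
We have $(q')^{q-1}\le e$ and $\|h\|_{q'}^q\le\|h\|_1^{q-1}\|h\|_\infty$. The density of $\gamma$ is at most $(d/2\pi)^{d/2}$. Therefore
$$\int|G_{m,m'}(\omega,\vartheta)|^q\,d\gamma(\vartheta)\le\Big(\frac{ed}{q\omega^2}\Big)^{d/2}\lambda_{m,m'}^{q-1}.$$

**Step 2: All cells.** Take $q=d/(p+2)$ and write $P_m=\Pr[W_{t-1}=m]$. Hölder's inequality gives
$$\mathbb E\big[\mathbf 1\{W_{t-1}=m\}|G_{m,m'}|\big]\le(P_m\lambda_{m,m'})^{1-1/q}\big(e(p+2)/\omega^2\big)^{(p+2)/2}.$$
There are at most $4^S$ pairs $(m,m')$, and $\sum P_m\lambda_{m,m'}\le1$. Hence $\sum(P_m\lambda_{m,m'})^{1-1/q}\le4^{S/q}$, and
$$\mathbb E\sum_{m'}|G_{W_{t-1},m'}(\omega,\vartheta)|\le\min\{1,(\omega_0/|\omega|)^{p+2}\},\tag{2}$$
where $\omega_0=\sqrt{e(p+2)}\,4^{S/d}\lesssim d^{1/200}$.

**Step 3: Inversion.** By (2), each $G_{W_{t-1},m'}(\cdot,\vartheta)$ is almost surely integrable. Fourier inversion bounds the corresponding term of $\Delta_t$ by $\frac1{2\pi}\int|\hat\psi||G|\,d\omega$. Summing over $i$ and $y$ and using (1) and (2), we obtain
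$$\mathbb E\sum_{m'}|\Delta_t|\lesssim d\big(d^{-3}\omega_0^2+\omega_0(w\omega_0)^p\big)\lesssim1/d,$$
because $w\omega_0\lesssim d^{-1/200}$ and $p=500$. ∎

### A.5 Proof of Lemma 4.6

We first bound the average product of the weights that two posterior draws of the teacher assign to one example.

**Lemma A.1.** *If a probability measure $\nu$ gives mass at most $e^{-d/4}$ to every open ball of radius $r/2$, then, with the convention $0/0=0$,*
$$\kappa(\nu):=\mathbb E_\xi\sum_{y=\pm1}\frac{\big(\int s(yu)\,d\nu\big)^2}{\int\ell(yu)\,d\nu}\lesssim\sigma .$$

*Proof.* By the symmetry $\xi\mapsto-\xi$, it suffices to treat $y=1$. Fix a smooth function $\bar s_0\ge|s_0|$ with compact support in $[1/2,\infty)$, and put $\bar s(u)=\bar s_0(u/w)/w$. For fixed $x$, let
$$g(v)=\int\bar s(v+\langle\vartheta,x\rangle)\,d\nu(\vartheta),\qquad G(v)=\int_{-\infty}^vg .$$
Since $\ell=1$ on $[w/2,\infty)$, we have $G(v)\lesssim\int\ell(v+\langle\vartheta,x\rangle)\,d\nu\le1$. Also,
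$$g(v)^2=2\int_{-\infty}^vgg'\le2\|g'\|_\infty G(v).$$
The variable $v=x_0/\sigma$ has density at most $\sigma$. The expectation over $x_0$ is therefore at most a constant times
$$\sigma\int\frac{g^2}G\le\sigma\sqrt{2\|g'\|_\infty}\int\frac g{\sqrt G}\lesssim\sigma\sqrt{\|g'\|_\infty}.$$
Fourier inversion gives $\|g'\|_\infty\lesssim\int|\omega|\,|\hat{\bar s}_0(w\omega)|\,|\hat\nu(\omega x)|\,d\omega$. Moreover,
$$\mathbb E_x|\hat\nu(\omega x)|^2=\iint e^{-\omega^2|\vartheta-\vartheta'|^2/2}\,d\nu\,d\nu\le e^{-\omega^2r^2/8}+e^{-d/4}.$$
Thus $\mathbb E_x\|g'\|_\infty\lesssim1+w^{-2}e^{-d/8}\lesssim1$, and Jensen's inequality finishes the proof. ∎

We now prove Lemma 4.6. Let $\mu$ be the law of $\vartheta$.

**Step 1: Pinning.** Attach to each example the symbol $b=(y,s(yu))$, which takes at most $B=2p+2$ values. Let $\mathcal P$ consist of $n$ additional inputs with their symbols. These are used only in the analysis.

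Let $h(n)$ be the entropy of a fresh symbol given its input and $\mathcal P$. By exchangeability, $h$ is nonincreasing, and $0\le h\le\ln B$. We can therefore choose $n\le d^{0.9}$ with $h(n)-h(n+2\tau)\lesssim\tau d^{-0.9}$.

Let $\mathbb P$ be the joint law of $\mathcal P$ and $(\xi_t,b_t)_{t\le2\tau}$. Let $\mathbb Q$ have the same marginal on $\mathcal P$, but make these pairs conditionally independent with their true conditional marginals. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_{i=0}^{2\tau-1}\big(h(n)-h(n+i)\big)\lesssim\tau^2d^{-0.9}\le d^{-1/2}.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb Q)\lesssim d^{-1/4}$.

With probability at least $1-1/d$, the symbols in $\mathcal P$ have probability at least $B^{-n}/d$ given their inputs. On this event, the posterior satisfies $\mu_{\mathcal P}\le dB^n\mu$. Since $\mu$ is spread, Lemma A.1 gives $\kappa(\mu_{\mathcal P})\lesssim\sigma$.

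**Step 2: Replicas.** Let $\mathcal D=(\mathcal P,Z_{(0,2\tau]})$ and $k=\lceil d^{0.03}\rceil$. Given $\mathcal D$, draw $k$ independent copies $(\vartheta^i,c^i)$ of $(\vartheta,c)$. Let $a_i\in\mathbb R^\tau$ have entries $s(y_tu_t)$ evaluated at $\vartheta^i$, and put $A=[a_1,\dots,a_k]$.

The vectors $a_1,a_2$ are two conditionally independent draws of the weights given $\mathcal D$. Performing this construction under $\mathbb Q$ instead changes the joint law by at most $5\,\mathrm{TV}(\mathbb P,\mathbb Q)$. Indeed, the marginal of $\mathcal D$ costs at most one such distance, and each conditional draw costs at most two.

Under $\mathbb Q$, given $\mathcal P$, the products $a_{1t}a_{2t}$ are independent. They have mean $\kappa(\mu_{\mathcal P})$ and magnitude $O(d^{0.02})$. Since $\tau\sigma^2/d^{0.04}\ge d^{0.04}$, Hoeffding's inequality and Step 1 show that, under the true law,
$$\Pr[|\langle a_1,a_2\rangle|>C\sigma\tau]\lesssim d^{-1/4}.$$
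Take a union bound over pairs, and bound the norm of $A^\top A$ by its largest absolute row sum. Outside an event of probability $O(d^{-0.19})$,
$$\|A\|_{\rm op}^2/k\le\tau\|s\|_\infty^2/k+C\sigma\tau\lesssim\sigma\tau.\tag{3}$$
In all cases, $\|A\|_{\rm op}^2/k\lesssim\tau d^{0.02}$.

**Step 3: A subspace of small dimension.** Let $V(\vartheta,W',c)$ be the conditional expectation in the lemma. Write $F=\mathbb E|V|^2$ and $V_i=V(\vartheta^i,W',c^i)$. Let $X$ and $\tilde X$ have rows $x_t$ and $y_tx_t$, respectively, for $t\le\tau$.

Let $\Pi$ project onto the span of the $2k$ vectors $V(\vartheta^i,W',0)$ and $V(\vartheta^i,W',1)$. Every replica has the original joint law with $\mathcal D$, and $\|\tilde X\Pi\|_F=\|X\Pi\|_F$. Hence
$$kF=\mathbb E\sum_ia_i^\top\tilde X\Pi V_i\le\mathbb E\Big[\|X\Pi\|_F\,\|A\|_{\rm op}\Big(\sum_i|V_i|^2\Big)^{1/2}\Big].$$
The Cauchy–Schwarz inequality yields
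$$F\le\mathbb E\big[\|X\Pi\|_F^2\,\|A\|_{\rm op}^2/k\big].\tag{4}$$

**Step 4: Information in the subspace.** The matrix $X$ is standard Gaussian. For a fixed projection of rank at most $2k$, we have $\mathbb Ee^{\|X\Pi\|_F^2/4}\le2^{k\tau}$. The Donsker–Varadhan inequality therefore gives
$$\mathbb E\|X\Pi\|_F^2\le4I(X;W',\vartheta^1,\dots,\vartheta^k)+3k\tau .$$
Write $I=I(W';Z_{(0,\tau]}\mid\vartheta)$. The matrix $X$ is independent of $\vartheta^1$. Both $X$ and $W'$ are functions of $\mathcal D$, and the replicas are independent given $\mathcal D$. Consequently,
$$I(X;W',\vartheta^1,\dots,\vartheta^k)\le I+I(\mathcal D;\vartheta^2,\dots,\vartheta^k)\le I+k(n+2\tau)\ln B .$$
Thus $\mathbb E\|X\Pi\|_F^2\lesssim I+d^{0.93}$. The event on which (3) holds contributes $O(\sigma\tau(I+d^{0.93}))$ to (4).

On the complement, use $\|X\Pi\|_F^2\le2k\|X\|_{\rm op}^2$ and $\mathbb E\|X\|_{\rm op}^4\lesssim d^2$. By Cauchy–Schwarz, its contribution is at most a constant times
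$$\tau d^{0.02}\cdot d^{1.03}\cdot d^{-0.095}\le\sigma\tau d^{0.97}.\qquad∎$$

### A.6 Proof of Proposition 4.7

Take $\tau$ from Lemma 4.4. Add at most $2\tau$ idle steps so that the residue class is $0$ and the new horizon $T'$ is a multiple of $\tau$.

**Step 1: Stopping near clusters.** Let $H_{t,m}$ be the set of points $z$ with
$$\Pr[\,|\vartheta-z|<r,\ W_t=m\,]>e^{-d}\Pr[W_t=m].$$
A maximal $2r$-separated subset has at most $e^d$ points. A ball of radius $R$ has $\gamma$-measure at most $(\sqrt eR)^d$. Hence
$$\gamma\{\operatorname{dist}(\cdot,H_{t,m})<2r\}\le e^d(4\sqrt e\,r)^d\le2^{-d}.\tag{5}$$

At each time $t=j\tau$ with $0<t<T'$, use fresh randomness to draw a bit $c_j$ that equals $1$ with probability
$$\big(1-\operatorname{dist}(\vartheta,H_{t,W_t})/r\big)_+ .$$
Set $c_{T'/\tau}=1$. These bits do not affect the learner. Let $j^*$ be the first index with $c_j=1$, and put $O=(j^*\tau,W_{j^*\tau})$.

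For $o=(t,m)$ with $t<T'$, define $f_o=(2r-\operatorname{dist}(\cdot,H_{t,m}))_+$. For $t=T'$, put $f_o=f_m$. All these functions are 1-Lipschitz, and by (5) their prior means are at most $d^{-1/2}$. An early stop forces $f_O(\vartheta)\ge r$. Therefore
$$r\beta\,\Pr[f_{W_{T'}}(\vartheta)\ge\beta]\le\mathbb Ef_O(\vartheta).\tag{6}$$

**Step 2: Differentiating the law of $O$.** The functions $p_o(\vartheta)=\Pr[O=o\mid\vartheta]$ are Lipschitz. The Gaussian covariance identity states that
$$\operatorname{Cov}_\gamma(f_o,p_o)=\frac1d\int_0^1\mathbb E\langle\nabla f_o(\vartheta_\rho),\nabla p_o(\vartheta)\rangle\,d\rho,$$
where $\vartheta_\rho$ is a $\rho$-correlated copy of $\vartheta$. It follows that
$$\mathbb Ef_O(\vartheta)\le d^{-1/2}+\frac1d\sum_o\int|\nabla p_o|\,d\gamma.\tag{7}$$

Write $p_o$ as a sum over paths of products of transition and stopping probabilities, and apply the product rule. The probabilities of all continuations of a path sum to one. Thus derivatives of stopping probabilities contribute at most $2T'/(r\tau)\lesssim d^{0.95}$ to the sum in (7). By Lemma 4.5, the remainders $\Delta_t$ contribute $O(T'/d)$. What remains of $\nabla p_o$ is
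$$\mathbb E\Big[\mathbf 1\{O=o\}\sum_{t\le j^*\tau}\zeta_t\,\Big|\,\vartheta\Big].$$

Let $\bar\zeta=\mathbb E[\zeta_t\mid\vartheta]$. Since $\sum_{m'}\nabla K_t=0$, we have $\bar\zeta=-\sum_{m'}\Delta_t$, and so $\mathbb E|\bar\zeta|\lesssim1/d$. Define
$$\Gamma_j=\sum_{t=(j-1)\tau+1}^{j\tau}(\zeta_t-\bar\zeta),\qquad\alpha_j=\mathbf 1\{j^*\ge j\}.$$
We have shown that
$$\sum_o\int|\nabla p_o|\,d\gamma\le\mathbb E\Big|\mathbb E\Big[\sum_j\alpha_j\Gamma_j\,\Big|\,O,\vartheta\Big]\Big|+O(d^{0.95}).\tag{8}$$

**Step 3: Odd and even blocks.** Let $\mathcal H_j$ contain $\vartheta$ and all examples and stopping bits through time $j\tau$. Set
$$Y_j=\alpha_j\,\mathbb E[\Gamma_j\mid\mathcal H_{j-1},W_{(j+1)\tau},c_j].$$
On $\{\alpha_j=1,c_j=0\}$, the output $O$ depends only on $\vartheta$, $W_{(j+1)\tau}$ and fresh randomness. On this event we may therefore replace $\Gamma_j$ by $Y_j$ inside the conditional expectation. This gives
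$$\mathbb E\Big[\sum_j\alpha_j\Gamma_j\,\Big|\,O,\vartheta\Big]=\mathbb E\Big[\sum_jY_j+\Gamma_{j^*}-Y_{j^*}\,\Big|\,O,\vartheta\Big].$$
The event $\{j^*=j\}$ is measurable with respect to the conditioning that defines $Y_j$. By Jensen's inequality,
$$\mathbb E|Y_{j^*}|\le\mathbb E|\Gamma_{j^*}|\lesssim\tau\|s\|_\infty\,\mathbb E\max_t|x_t|\lesssim d^{0.71}.$$

Each $Y_j$ is $\mathcal H_{j+1}$-measurable and has mean zero given $\mathcal H_{j-1}$. The odd terms are thus mutually orthogonal, and so are the even terms. Hence (8) is at most
$$\Big(2\sum_j\mathbb E|Y_j|^2\Big)^{1/2}+O(d^{0.95}).\tag{9}$$

**Step 4: Applying the block bound.** Fix $j$, let $t=(j-1)\tau$, and consider the event $E_m=\{\alpha_j=1,W_t=m\}$. Suppose that $\Pr[E_m]\ge e^{-d/2}\Pr[W_t=m]>0$. We claim that the law of $\vartheta$ given $E_m$ is spread.

For $j=1$, this law is $\gamma$, which is spread. For $j>1$, survival implies $\vartheta\notin H_{t,m}$. A ball of radius $r/2$ containing a point outside $H_{t,m}$ lies within distance $r$ of that point. Its joint probability with $E_m$ is therefore at most $e^{-d}\Pr[W_t=m]$, which proves the claim.

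Apply Lemma 4.6 given $E_m$, with $W'=W_{(j+1)\tau}$ and $c=c_j$. Centering by $\tau\bar\zeta$ only decreases the second moment. The remaining events $E_m$ have total probability at most $e^{-d/2}$ and contribute at most $e^{-d/2}\operatorname{poly}(d)$.

Given $(\vartheta,W_t)$, the information in Lemma 4.6 is nonnegative and does not depend on $\alpha_j$. Averaging over $m$ thus gives
$$\mathbb E|Y_j|^2\lesssim\sigma\tau\big(I_{(j+1)\tau}(\tau)+d^{0.97}\big).$$
By Lemma 4.4 and $S\ge d$,
$$\sum_j\mathbb E|Y_j|^2\lesssim\frac{\sigma(T+d^{0.2})S}{\log d}.$$
Substituting into (9), (7) and (6) completes the proof. ∎

### A.7 Proof of Theorem 4.8

We work in dimension $d+1$, which affects only the constants.

**Step 1: Choice of prior.** Averaged over $\vartheta\sim\gamma$, every fixed classifier has error at least
$$\mathbb E_\xi\min_y\Pr[y\mid\xi]=\frac1\pi\mathbb E\arctan\big(\sigma|x|/\sqrt d\big)=:\mathcal E(\sigma).$$
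The function $\mathcal E$ is concave, vanishes at $0$, and tends to $1/2$ as $\sigma\to\infty$, uniformly in $d$. Hence there are $\Lambda\ge1$ and $\eta\in(0,1]$, depending only on $\epsilon_0$, such that $\mathcal E(\Lambda\epsilon)\ge(1+\eta)\epsilon$ for all $\epsilon\le\epsilon_0$. Put $\sigma=\Lambda\epsilon$ and $\beta=\eta/\Lambda$.

Fix a seed for which the learner succeeds with probability at least $2/3$ under this prior. Let $e_m(\vartheta)$ be the error of $h_m$. It is $\sigma$-Lipschitz, because two halfspaces disagree with probability equal to their angle divided by $\pi$. Define
$$f_m=\frac1\sigma\Big(\int e_m\,d\gamma-e_m\Big)_+ .$$
This function is 1-Lipschitz, and the Gaussian Poincaré inequality gives $\int f_m\,d\gamma\le d^{-1/2}$. Success implies $f_{W_T}(\vartheta)\ge\beta$.

**Step 2: The bound $T=\Omega(d/\epsilon)$.** Let $h_2$ be the binary entropy and $\Phi$ the normal distribution function. Then
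$$I(\vartheta;W_T)\le T\,H(y\mid\xi)=T\,\mathbb Eh_2\Big(\Phi\Big(\frac{x_0\sqrt d}{\sigma|x|}\Big)\Big)\lesssim\sigma T,$$
since $h_2\circ\Phi$ is integrable. Gaussian concentration and the Donsker–Varadhan inequality give
$$\tfrac23\beta\le\mathbb Ef_{W_T}(\vartheta)\le d^{-1/2}+\sqrt{2I(\vartheta;W_T)/d}.$$
For large $d$, it follows that $T\gtrsim\beta^2d/\sigma$. This proves the theorem when $S>d\log d/400$.

**Step 3: Small memory.** Otherwise, $S\ge d\log(1/\epsilon)$ implies $S\ge d$ and $\epsilon\ge d^{-1/400}$. If $T>d^{1.05}$, then $T\ge(d/\epsilon)\log d$ for large $d$, and we are done.

In the remaining case, the parameters satisfy Assumption 4.3. Softening changes at least one label with probability at most $2\sigma Td^{-3}=o(1)$. Proposition 4.7 therefore yields
$$\frac23-o(1)\lesssim\frac1\beta\left(\sqrt{\frac{\sigma TS}{d^2\log d}}+d^{-0.05}\right).$$
For large $d$, this gives $T\gtrsim\beta^2d^2\log d/(\Lambda\epsilon S)$. ∎

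### A.8 Proof of Theorem 5.1

Reserve $\lfloor\eta d/4\rfloor$ sites as a workspace of $\Omega(\eta d\log L)$ bits. Let $n=\lceil4d\ln(4/\eta)\rceil$. The workspace holds a clock counting up to $dn$ and $\Omega_\eta(d\log L/\log d)$ counters with range $[-n,n]$.

Partition the other sites into $M=O_\eta(\max\{1,\log_Ld\})$ masks, each no larger than the number of counters. For each mask in turn, accumulate $yx_i$ over $n$ examples. Then set $W_i=L$ if the sum is positive and $W_i=1$ otherwise, and clear the counters. After the last mask, leave the state unchanged. The clock is part of the state, so this rule is deterministic and time-invariant. It stops after $Mn$ examples.

By symmetry,
$$\mathbb E[\theta_ix_iy]=\Pr\Big[\sum_{l\ne i}\theta_lx_l=0\Big]=2^{-(d-1)}\binom{d-1}{(d-1)/2}\ge\frac1{\sqrt{2d}}.$$
Hoeffding's inequality shows that each trained site is wrong with probability at most $e^{-n/(4d)}\le\eta/4$. Even if all reserved sites are wrong, the expected fraction of wrong sites is at most $\eta/2$. The expected overlap is therefore at least $1-\eta$. ∎
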